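# Continuous Spectrum Management under Bounded Spatial Reuse: An Approximation Scheme and the Exact FDMA Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $K$ users who share $N$ frequency selective tones with Gaussian signaling, interference treated as noise, individual power budgets and no spectral masks. Let $\kappa$ be the largest number of users that can simultaneously reach a signal-to-interference ratio of 0 dB on one tone. When tones may be subdivided, we prove that $O(\kappa/\epsilon)$ users per frequency attain a fraction $1-\epsilon$ of every achievable rate vector, however large $K$ is. Consequently, the weighted sum-rate, max-min and proportional fair problems can be solved within a factor $1-\epsilon$ in time $(L/\epsilon)^{O(\kappa/\epsilon)}$, where $L$ is the input length. This is a polynomial time approximation scheme whenever all pairwise products of crosstalk coefficients are at least a fixed $a^2>0$. Under the Gap Exponential Time Hypothesis, the order of the exponent cannot be improved.

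In the same model, we find the least $a$ that makes FDMA sum-rate optimal in every such system whose FDMA solution has SNR at least $T$ on the tones it uses. This curve is also a computational threshold: a fully polynomial scheme exists on and above it and, unless P = NP, not below it.

For undivided tones, the approximation scheme remains valid when $N$ is sufficiently large compared with $K\log K$ and the per-tone SNRs are bounded above and below. For undivided tones and $a\le1/4$, every sum-rate maximizer is FDMA once all budget-to-noise ratios reach $\lceil N/K\rceil e^{1+1/a}$. This constant is asymptotically sharp as $a\to0$.

**Index Terms**—Approximation scheme, computational complexity, FDMA optimality, spatial reuse, spectrum management

## I. INTRODUCTION

When several links occupy one band, the power that a link places on a frequency raises its own rate and lowers the rates of the others. Spectrum management is the choice of these powers so as to maximize a system objective. The problem is nonconvex. Hayashi and Luo [1] proved that sum-rate maximization is NP-hard for two users, and hardness for a fixed number of tones was established in [2], [3].

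Part of the difficulty comes from the indivisibility of tones. It disappears in the *continuous* formulation, in which tones may be subdivided and the duality gap is zero [2], [5]. The difficulty caused by many users remains, since optimal spectrum balancing [4], [5] performs a search on each tone whose cost is exponential in $K$. Polynomial time methods are known when frequency division multiple access (FDMA) is imposed as a constraint [6], and for special channels that permit a convex reformulation [7]. Under geometric path loss, related scheduling problems have logarithmic and doubly logarithmic approximations [8], [9].

A second line of work asks when nothing is lost by imposing FDMA. For flat channels, it suffices that the products of normalized crosstalk coefficients exceed $1$ [10]. For frequency selective channels, Hayashi and Luo [1] showed that coefficients slightly above $1/2$ suffice when every user occupies many tones. They also showed that FDMA is *locally* optimal at high power for arbitrary positive crosstalk, and their experiments suggested global optimality. Zhao and Pottie [11] proved that, in the continuous formulation, two users whose mutual coefficients are both at least $1/2$ can be separated without harming anyone. Bhaskaran, Hanly, Badruddin and Evans [12] solved the flat, fully symmetric network, where the optimum is FDMA, full sharing, or a mixture of the two.

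These results leave out the general interference-limited system: asymmetric, frequency selective, with many users, and with crosstalk that matters but does not force FDMA. What does a near-optimal spectrum look like there, and can it be computed? We give three answers.

1. **Few users per frequency suffice.** In the continuous formulation, $O(\kappa/\epsilon)$ users per frequency approximate the whole rate region within $1-\epsilon$, where $\kappa$ is the reuse number of Definition 2.1. This gives a polynomial time approximation scheme (PTAS) for every class of systems with bounded $\kappa$ (Theorems 3.1 and 4.1). In particular, it covers any fixed positive lower bound on the crosstalk products. To our knowledge, no such scheme was known for this class. The sparsity bound has the right order, and so does the exponent of the running time under the Gap Exponential Time Hypothesis (Theorem 4.2).

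2. **FDMA optimality has an exact boundary, which is also a complexity boundary.** Suppose that all crosstalk products are at least $a^2$, and that the best FDMA solution has SNR at least $T$ on the tones it uses. In the continuous formulation, FDMA is sum-rate optimal for all such systems if and only if
$$a\ \ge\ a^*(T):=\frac{\big(1-(1+T)^{-1/2}\big)^2}{\log(1+T)-T/(1+T)}.\tag{1}$$
Unless P = NP, this is also exactly when the class admits a fully polynomial scheme (FPTAS); see Theorem 5.1. The curve is the large-$K$ limit of the boundary for the symmetric network of [12]. What is new is its validity for all systems and its computational meaning.

3. **There are consequences for the discrete model of [1].** The approximation scheme carries over when tones are plentiful and the SNRs are bounded above and below (Corollary 4.1). We also prove the global optimality of FDMA at high power, for positive crosstalk, that was suggested in [1]. The required power is exponential in $1/a$, whereas a polynomial in $1/a$ suffices for local optimality (Theorem 5.2).

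Several ideas are borrowed. Sparsification by sampling is familiar from games [13] and from polynomial optimization over the simplex [14], [15]. The convexity of a rate in the interference, and the separation step of Appendix C, appear in [11]. Our use of cliques follows the spirit of [16] and [2], and our rounding follows Beck and Fiala [17].

Section II sets up the model. Section III proves the sparsity theorems, and Section IV gives the algorithm and its lower bound. Section V treats FDMA, and Section VI concludes. The longer proofs are in the appendices. Superscripts index tones, subscripts index users, and logarithms are natural. For $p\ge0$ we write $|p|=\sum_kp_k$.

## II. PRELIMINARIES

### A. Channel model and the two formulations

A *system* consists of noise powers $\sigma_k^n>0$, normalized crosstalk coefficients $\alpha_{lk}^n\ge0$ for $l\ne k$, and budgets $P_k>0$. If the power vector $S\in\mathbb R_+^K$ is used on tone $n$, then user $k$ has interference, SINR and rate
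$$I_k^n(S)=\sum_{l\ne k}\alpha_{lk}^nS_l,\qquad \gamma_k^n(S)=\frac{S_k}{\sigma_k^n+I_k^n(S)},\qquad R_k^n(S)=\log\big(1+\gamma_k^n(S)\big).$$
User $k$ is *active* if $S_k>0$. For fixed $S_k$, the rate is a decreasing convex function of the interference.

In the continuous formulation, each tone is divided into finitely many parts, each with its own power vector. We regard the widths of the parts as probabilities. An *allocation* is thus a family of finitely supported random vectors $S^1,\dots,S^N$ with
$$\sum_n\mathbb E\,S_k^n\le P_k\qquad\text{for all }k.$$
It gives user $k$ the rate $\sum_n\mathbb E\,R_k^n(S^n)$. The allocation is *discrete* if every $S^n$ is deterministic, which is the model of [1]. It is *$t$-sparse* if every vector it uses has at most $t$ active users. The $1$-sparse allocations are the FDMA allocations.

Let $\mathcal R$ be the set of nonnegative vectors dominated by the rate vector of some allocation. Define $\mathcal R_t$ in the same way from $t$-sparse allocations. These sets are convex, because allocations can be mixed. Let $V$ and $V_1$ be the suprema of the sum-rate over $\mathcal R$ and $\mathcal R_1$.

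In algorithmic statements, the data are rational and have total encoding length $L$.

### B. Two measures of interference

*Definition 2.1:* The *reuse number* $\kappa$ is the largest number of active users of a vector $S$ that, on some tone $n$, satisfies $S_k\ge I_k^n(S)$ for every active $k$.

*Definition 2.2:* A system is *$a$-coupled* if $\alpha_{kl}^n\alpha_{lk}^n\ge a^2$ for all $n$ and all $k\ne l$.

When one tone is under discussion, we drop its index. We may then *normalize* it by putting $p_k=S_k/\sigma_k$ and replacing $\alpha_{lk}$ with $\alpha_{lk}\sigma_l/\sigma_k$. This makes the noise equal to $1$ and preserves the rates and the crosstalk products.

*Proposition 2.1:* In an $a$-coupled system with $a>0$, put $\theta_k=aS_k/(aS_k+I_k)$ for each active user on a tone. Then $\sum_k\theta_k\le1$. Consequently, $\kappa\le1+1/a$.

*Proof:* For active $k\ne l$, let $c_{kl}=\alpha_{lk}S_l/(aS_k)$. Then $c_{kl}c_{lk}\ge1$ and $1/\theta_k=1+\sum_{l\ne k}c_{kl}$. Hence
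$$\sum_k\theta_k=\sum_k\theta_k^2+\sum_{k<l}\big(c_{kl}\theta_k^2+c_{lk}\theta_l^2\big)\ge\Big(\sum_k\theta_k\Big)^2.$$
The second claim follows because $S_k\ge I_k$ implies $\theta_k\ge a/(1+a)$. ∎

Bounded reuse also allows zero crosstalk coefficients. If the users form $d$ groups, each of which is $a$-coupled, then applying the proposition to each group gives $\kappa\le d(1+1/a)$.

### C. A normal form for the rate

Fix $0<a\le1/2$. For $s\ge0$ and $0\le y<1/a$, define
$$Y(s)=\frac{s}{1+as},\qquad h(y)=\int_0^1\frac{dz}{(1+(1-a)yz)(1-ayz)}.$$

*Proposition 2.2:* The function $h$ is convex, $h(0)=1$, and
$$h(y)\ge1-(\tfrac12-a)y,\qquad h(y+y')\ge h(y)h(y')\tag{2}$$
on its domain. For $\theta\in[0,1]$ and $Y=Y(s)$,
$$\log\Big(1+\frac{\theta s}{1+as(1-\theta)}\Big)=\theta Y\,h(\theta Y).\tag{3}$$
In particular, $\log(1+s)=Yh(Y)$.

*Proof:* The integrand is log-convex in $y$, so $h$ is log-convex and hence convex. Since $h(0)=1$ and $h'(0)=a-\frac12$, both parts of (2) follow. Integration gives $yh(y)=\log\frac{1+(1-a)y}{1-ay}$, and substituting $y=\theta Y$ gives (3). ∎

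On a normalized tone of an $a$-coupled system, put $s_k=p_k+I_k/a$ for each active user. Then
$$p_k=\theta_ks_k,\qquad I_k=as_k(1-\theta_k),\qquad R_k=\theta_kY(s_k)\,h\big(\theta_kY(s_k)\big),\qquad\sum_k\theta_k\le1.\tag{4}$$

## III. NEAR-OPTIMALITY OF SPARSE SPECTRUM SHARING

Both theorems of this section replace a power vector with a random sparse vector having the same mean. Doing so for every vector of an allocation preserves all budgets. It therefore suffices to compare rates for one vector on one tone.

### A. Analysis of general systems

*Theorem 3.1:* For every system and every $\epsilon\in(0,1)$,
$$(1-\epsilon)\mathcal R\subseteq\mathcal R_t\qquad\text{with } t=\lceil4\kappa/\epsilon\rceil.$$

*Proof:* Fix a vector $S$ and ignore its inactive users. Given $q_k\in(0,1]$, let $\xi_k\in\{0,1\}$ be random variables with $\mathbb E\xi_k=q_k$ and $\mathbb E\xi_k\xi_l\le q_kq_l$ for $k\ne l$. Put $\tilde S_k=\xi_kS_k/q_k$. Then
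$$\mathbb E\tilde S=S,\qquad\mathbb E\big[I_k(\tilde S)\mid\xi_k=1\big]\le I_k(S).\tag{5}$$
We use this construction twice, writing $\gamma_k=\gamma_k(S)$.

First take $q_k=\min\{1,\gamma_k/2\}$ and independent $\xi_k$. If $\xi_k=1$, then $\tilde S_k\ge2(\sigma_k+I_k(S))$. By (5) and Markov's inequality, user $k$ is active and satisfies $\tilde S_k\ge I_k(\tilde S)$ with probability at least $q_k/2$. At most $\kappa$ users can have this property together, because switching off the others preserves it. Thus $\sum_kq_k/2\le\kappa$, that is,
$$\sum_k\min\{2,\gamma_k\}\le4\kappa.\tag{6}$$

Next take $q_k=\min\{1,\gamma_k/(2\epsilon)\}$. By (6), $\sum_kq_k\le2\kappa/\epsilon$. Partition the users into as few groups as possible, each with total $q_k$ at most $1$. Any two groups together have total greater than $1$. Hence there is either one group, or there are fewer than $2\sum_kq_k\le4\kappa/\epsilon$ groups.

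Independently in each group, activate at most one user, choosing $k$ with probability $q_k$. Then (5) holds and at most $t$ users are active. Jensen's inequality gives
$$\mathbb E R_k(\tilde S)\ge q_k\log(1+\gamma_k/q_k).$$
If $q_k=1$, the right side is $R_k(S)$. Otherwise it equals
$$\gamma_k\frac{\log(1+2\epsilon)}{2\epsilon}\ge(1-\epsilon)\gamma_k\ge(1-\epsilon)R_k(S).\qquad∎$$

### B. Improved analysis for coupled systems

*Theorem 3.2:* Let the system be $a$-coupled, with $0<a\le1/2$. For every integer $t\ge\max\{1,(1-2a)/(2a)\}$,
$$\Big(1-\frac{1-2a}{2at}\Big)\mathcal R\subseteq\mathcal R_t.$$

*Proof:* Fix a normalized vector $p$. We may assume that at least two users are active, so every $\theta_k$ in (4) is less than $1$. Make $t$ independent draws. Each returns user $k$ with probability $\theta_k$, and nobody with the remaining probability. Let $m_k$ count the draws of $k$, and put $\tilde p_k=m_ks_k/t$.

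At most $t$ users are active in $\tilde p$, and $\mathbb E\tilde p=p$. For $l\ne k$ we have $\mathbb E[m_l\mid m_k]=(t-m_k)\theta_l/(1-\theta_k)$. Therefore
$$\mathbb E\big[I_k(\tilde p)\mid m_k\big]=\Big(1-\frac{m_k}t\Big)\frac{I_k(p)}{1-\theta_k}=as_k\Big(1-\frac{m_k}t\Big).$$

Write $\theta=\theta_k$ and $Y=Y(s_k)$. Let $Z$ be binomial with parameters $t-1$ and $\theta$. Then
$$\begin{aligned}\mathbb E R_k(\tilde p)&\ge\mathbb E\Big[\frac{m_kY}t\,h\Big(\frac{m_kY}t\Big)\Big]=\theta Y\,\mathbb E\,h\Big(\frac{(1+Z)Y}t\Big)\\&\ge\theta Y\,h\Big(\theta Y+\frac{(1-\theta)Y}t\Big)\ \ge\ R_k(p)\,h\Big(\frac{(1-\theta)Y}t\Big).\end{aligned}$$
The first inequality uses convexity in the interference and (3). The second uses convexity of $h$, and the third uses (2) and (4). Since $Y<1/a$, (2) bounds the last factor below by $1-(1-2a)/(2at)$. ∎

For $a=1/2$ and $t=1$, the theorem gives $\mathcal R=\mathcal R_1$. In the continuous formulation, crosstalk products of at least $1/4$ thus make FDMA optimal for every nondecreasing utility, including proportional fairness.

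## IV. FINDING A NEAR-OPTIMAL SPECTRUM ALLOCATION

In this section, a *utility* is a weighted sum of the rates with nonnegative weights, their minimum, or their geometric mean. The last expresses proportional fairness. All three are concave, nondecreasing and homogeneous of degree one. In the algorithms, $1/\epsilon$ is an integer greater than $1$.

### A. The approximation scheme

Let $\mathcal C$ be a finite set of power vectors, and let $r_k^n(S)\le R_k^n(S)$ be nonnegative rational numbers. Consider the linear constraints
$$x_S^n\ge0,\qquad\sum_{S\in\mathcal C}x_S^n=1,\qquad\sum_{n,S}x_S^nS_k\le P_k,\qquad0\le R_k\le\sum_{n,S}x_S^n\,r_k^n(S).\tag{7}$$
Every solution $(x,R)$ describes an allocation with rates at least $R$. Let $\mathcal Q$ be the set of vectors $R$ that occur in solutions.

*Proposition 4.1:* In time $(L/\epsilon)^{O(t)}$, one can construct a set $\mathcal C$ of vectors with at most $t$ active users, and numbers $r_k^n(S)$, such that $(1-\epsilon)\mathcal R_t\subseteq\mathcal Q\subseteq\mathcal R_t$.

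*Proof:* Very small and very large powers contribute little, and the remaining powers can be rounded to a geometric grid. See Appendix A. ∎

**Algorithm 1:**

- **Step 0.** Compute $\kappa$ and set $t=4\kappa/\epsilon$.
- **Step 1.** Construct (7) as in Proposition 4.1.
- **Step 2.** Maximize the utility over (7) within a factor $1-\epsilon$. Output the allocation $x$.

*Theorem 4.1:* For every system and each of the three utilities, Algorithm 1 attains at least $1-3\epsilon$ times the optimum of the continuous formulation. Its running time is $(L/\epsilon)^{O(\kappa/\epsilon)}$. For $a$-coupled systems with $0<a\le1/2$, one may instead take $t=\max\{1,\lceil(1-2a)/(2a\epsilon)\rceil\}$, with the same guarantee and running time $(L/\epsilon)^{O(t)}$.

*Proof:* Whether a given set of active users satisfies Definition 2.1 on a given tone is a linear feasibility problem, since we may scale their powers to be at least $1$. The property passes to subsets. Thus $\kappa$ is found by examining sets of size at most $\kappa+1$.

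Step 2 is a linear program for the first two utilities. For the geometric mean, it is a concave maximization over an explicit polytope. Its optimum is at least $2^{-\mathrm{poly}(L/\epsilon)}$, by the baseline allocation in Appendix A. The ellipsoid method [19] therefore achieves the required relative accuracy in time polynomial in the size of (7).

By Theorem 3.1 or 3.2 and Proposition 4.1, $\mathcal Q\supseteq(1-\epsilon)^2\mathcal R$. Homogeneity gives the factor $(1-\epsilon)^3\ge1-3\epsilon$. ∎

### B. Discrete allocations

Sparsity also permits rounding with a loss of $O(t)$ tones per user, independently of $K$. Put $C_k=\log(1+\max_nP_k/\sigma_k^n)$.

*Proposition 4.2:* Let a rational $t$-sparse allocation be given, together with rational numbers $0\le r_k^n(S)\le R_k^n(S)$ for the vectors it uses. In polynomial time, one can find a discrete allocation that gives each user $k$ a rate of at least $\sum_n\mathbb E\,r_k^n(S^n)-4tC_k$.

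*Proof:* See Appendix B. ∎

*Corollary 4.1:* Let $t$ be as in Theorem 4.1. Suppose that
$$1\le\frac{P_k}{N\sigma_k^n}\le B\quad\text{for all }k,n,\qquad N\ge\frac{6tK}\epsilon\log(1+NB).$$
Then, in time $(L/\epsilon)^{O(t)}$, one can find a discrete allocation whose utility is at least $1-4\epsilon$ times the continuous optimum, and hence at least $1-4\epsilon$ times the discrete optimum.

*Proof:* Consider the FDMA allocation in which each user $k$ occupies a fraction $1/K$ of every tone with power $P_k/N$. We may take $r_k^n=2/3<\log2$ on these parts. Mix this allocation, with weight $\epsilon$, into the output of Algorithm 1. Its contribution to each user's rate is at least $2\epsilon N/(3K)\ge4tC_k$, which pays for the loss in Proposition 4.2. ∎

Some additional hypothesis is necessary in the discrete model. Take a graph on the $K$ users with clique number $\omega$. Let $N=1$, $\sigma_k=1$ and $P_k=1/K$, with crosstalk $1$ between adjacent users and $K^3$ otherwise. This system is $1$-coupled.

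A largest clique at full power has sum-rate at least $\omega/(4K)$. Conversely, call a user *loud* if its power is at least $K^{-2}$. The users that are not loud contribute at most $1/K$ in total. So do the loud users that have a loud non-neighbor. The remaining users form a clique and contribute at most $\omega/K$. The discrete optimum therefore lies between $\omega/(4K)$ and $3\omega/K$, and it inherits the inapproximability of $\omega$.

### C. Optimality of the exponent

We use three results on the clique number $\omega(G)$ of a $K$-vertex graph.

- **(H1)** For every $\delta>0$, approximating $\omega(G)$ within $K^{1-\delta}$ is NP-hard [20].
- **(H2)** Unless FPT = W[1], there are no constant $c>1$ and computable $\Phi$ for which $\omega(G)\ge cm$ can be distinguished from $\omega(G)\le m$ in time $\Phi(m)K^{O(1)}$ [21].
- **(H3)** Under the Gap Exponential Time Hypothesis (Gap-ETH), there are $\delta_0>0$ and $m_0$ such that, for all fixed integers $q>m\ge m_0$, no algorithm distinguishes $\omega(G)\ge q$ from $\omega(G)\le m$ in time $O(K^{\delta_0m})$ [22].

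Let $G$ be a graph on $\mathbb Z_K$, let $0\le a<1/2$, and let $T>0$. Define the $a$-coupled system $\Sigma(G,a,T)$, with users and tones indexed by $\mathbb Z_K$, by
$$\sigma_k^n=1,\qquad P_k=T,\qquad\alpha_{kl}^n=\begin{cases}a&\text{if }k+n\text{ and }l+n\text{ are adjacent},\\1/2&\text{otherwise}.\end{cases}$$
The cyclic shifts let every user take part in a largest clique equally often.

Consider a tone with unit noise and all crosstalk coefficients equal to $a$. Let $g_m(s)$ be the largest sum-rate on this tone of a vector with total power $s$ and at most $m$ active users. For any function $g$, put
$$\hat g(T)=\sup\{\mathbb E\,g(s):\ s\ge0\text{ finitely supported},\ \mathbb Es\le T\}.$$

*Proposition 4.3:* The system $\Sigma(G,a,T)$ has $V=K\,\hat g_{\omega(G)}(T)$.

*Proof:* See Appendix C. ∎

*Theorem 4.2:* Fix a rational $a\in(0,1/20]$ and an $\epsilon\in(0,1/144]$.

(i) There is an $a$-coupled system in which every allocation with sum-rate at least $(1-\epsilon)V$ has more than $1/(144a\epsilon)$ active users on some frequency.

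(ii) Under Gap-ETH, there are absolute constants $a_0,c_0>0$ such that, if $a\le a_0$, no algorithm approximates $V$ within a factor $1-\epsilon$ on all $a$-coupled systems in time $O(L^{c_0/(a\epsilon)})$.

*Proof:* At $T=1/a$, a limit of $m\ge1/a$ active users costs a fraction of order $1/(am)$ of the sum-rate. Appendix D gives the estimates. ∎

Since $\kappa\le1+1/a$, the order $\kappa/\epsilon$ in Theorem 3.1 cannot be improved. Under Gap-ETH, the same holds for Theorem 4.1.

## V. SUM-RATE OPTIMALITY OF FDMA

### A. The exact threshold

The best continuous FDMA sum-rate is given by the multiuser water-filling problem [18]:
$$V_1=\max\Big\{\sum_n\log(1+T_n):\ T_n=\sum_k\frac{S_k^n}{\sigma_k^n},\ \ \sum_nS_k^n\le P_k,\ \ S\ge0\Big\}.\tag{8}$$
Indeed, Jensen's inequality gives the upper bound. It is attained by giving user $k$ the fraction $S_k^n/(\sigma_k^nT_n)$ of each tone with $T_n>0$, at SNR $T_n$. By strict concavity, the optimal values $T_n$ are unique.

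Let $\mathcal S(a,T)$ be the class of $a$-coupled systems in which every positive optimal $T_n$ is at least $T$.

We record two facts about the curve (1). Put $u=(1+T)^{-1/2}$. The denominator of (1) equals $\int_u^12(1-v)(1+1/v)\,dv$, so
$$\frac1{a^*(T)}=\int_0^12z\Big(1+\frac1{1-(1-u)z}\Big)dz.$$
Thus $a^*$ decreases strictly from $1/2$ to $0$. At $0$, $10$, $20$ and $30$ dB, its values are approximately $0.444$, $0.328$, $0.224$ and $0.159$.

Next, let
$$\ell_T(s)=\log(1+T)+\frac{s-T}{1+T},\qquad\psi(s)=\max\{\log(1+s),\,Y(s)\}.$$
The tangent $\ell_T$ dominates $\log(1+s)$. The function $Y(s)-u^2s$ has maximum $(1-u)^2/a$, attained where $1+as=1/u$. Hence, for $T>0$,
$$\psi\le\ell_T\ \text{ on }[0,\infty)\quad\Longleftrightarrow\quad a\ge a^*(T).\tag{9}$$

*Theorem 5.1:* Fix rational $a\ge0$ and $T>0$, and consider continuous sum-rate maximization on $\mathcal S(a,T)$.

(i) If $a\ge a^*(T)$, then $V=V_1$ for every system in the class, and there is an FPTAS.

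(ii) If $0<a<a^*(T)$, then $V>V_1$ for some system in the class. There is a PTAS. There is no FPTAS unless P = NP, and no scheme with running time $\Phi(1/\epsilon)L^{O(1)}$, for computable $\Phi$, unless FPT = W[1].

(iii) If $a=0$, then approximating $V$ within $K^{1-\delta}$ is NP-hard for every $\delta>0$.

*Proof:* We prove (i) here and the rest in Appendix E. We may assume $a\le1/2$. By (4) and convexity of $h$, every active user on a normalized tone satisfies
$$R_k\le\theta_kY(s_k)\max\{1,h(Y(s_k))\}=\theta_k\psi(s_k).$$

On every tone $n$ we have $\psi\le\ell_{T_n}$. For $T_n>0$, this follows from (9) and the monotonicity of $a^*$. For $T_n=0$, it is the inequality $\psi(s)\le s$. Since $\ell_{T_n}(0)\ge0$, (4) gives
$$\sum_kR_k\le\sum_k\theta_k\,\ell_{T_n}(s_k)=\ell_{T_n}(0)\sum_k\theta_k+\frac{|p|}{1+T_n}\le\ell_{T_n}(|p|).$$

The sum-rate of any allocation is therefore at most
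$$\sum_n\log(1+T_n)+\sum_n\frac{\mathbb E|p^n|-T_n}{1+T_n}.$$
The numbers $\mathbb E|p^n|$ form a feasible SNR profile in (8). By first order optimality, the second sum is nonpositive. Thus $V=V_1$. Proposition 4.1 with $t=1$ supplies the FPTAS. ∎

### B. Global optimality at high power in the discrete model

*Theorem 5.2:* Let the system be $a$-coupled, with $0<a\le1/4$. If
$$\frac{P_k}{\sigma_k^n}\ge\Big\lceil\frac NK\Big\rceil\,e^{1+1/a}\qquad\text{for all }k,n,$$
then every discrete allocation that maximizes the sum-rate among discrete allocations is FDMA.

The statement becomes false if $e^{1+1/a}$ is replaced by any positive number below $T^*(a)$, where $a^*(T^*(a))=a$. Moreover, $T^*(a)/e^{1+1/a}\to1$ as $a\to0$.

*Proof:* At a maximizer, a shared tone carries a sum-rate of at most $1/a$. Reassigning all shared tones to lightly loaded users then gives a strict improvement. See Appendix F. ∎

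Every system with positive crosstalk is $a$-coupled for some $a\in(0,1/4]$. FDMA is therefore globally optimal at sufficiently high power, as the experiments in [1] suggested. The local result in [1, Theorem 4.1] needs budgets only of order $N/a^2$ times the noise. For weak crosstalk, there is thus a wide range of powers in which FDMA is locally optimal but need not be globally optimal.

## VI. CONCLUDING REMARKS

In the continuous formulation, the exponent in the cost of near-optimal spectrum management is governed by the reuse number rather than by the number of users. Bounded reuse forces a sparse near-optimal spectrum, and under Gap-ETH no algorithm improves on the order of the exponent obtained by enumerating sparse power vectors. FDMA is the first level of this hierarchy. For the sum-rate, it is exact on $\mathcal S(a,T)$ precisely on and above the curve (1).

The scheme is a complexity result, and its exponent is large when reuse is large. The sampling arguments concentrate power into narrow bands, so they do not respect spectral masks. Questions left open include the treatment of masks, a distributed implementation, and the approximability of the discrete problem at moderate SNR when $K$ is comparable to $N$.

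## APPENDIX A: PROOF OF PROPOSITION 4.1

Put $\delta=\epsilon/3$. Let $\Lambda\ge2$ be the least integer such that $K,N,1/\delta\le\Lambda$ and $\Lambda^{-1}\le P_k/\sigma_k^n\le\Lambda$ for all $k,n$.

Allow user $k$ the power $0$ and the powers $P_k(1+\delta)^j$, where $j\in\mathbb Z$ and $\Lambda^{-8}\le(1+\delta)^j\le\Lambda^{12}$. There are $O(\delta^{-1}\log\Lambda)$ such levels. Let $\mathcal C$ contain all vectors on these levels with at most $t$ active users. Compute rational $r_k^n(S)$ between $(1-\delta)R_k^n(S)$ and $R_k^n(S)$. This takes time $(L/\epsilon)^{O(t)}$, and $\mathcal Q\subseteq\mathcal R_t$ by construction.

Now take a $t$-sparse allocation with rate vector $R$. Set to zero all entries with $S_k<P_k\Lambda^{-7}$ or $S_k>P_k\Lambda^{12}$. This cannot harm the remaining entries.

The small entries of user $k$ carried a total rate of at most $N\Lambda^{-6}\le\Lambda^{-5}$. For a large entry, the inequality $\log(1+x)\le\sqrt x$ gives
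$$R_k^n(S)\le\sqrt{\Lambda S_k/P_k}\le\Lambda^{-5}S_k/P_k.$$
By the budget constraint, the large entries also carried at most $\Lambda^{-5}$. Each user thus loses at most $2\Lambda^{-5}\le\Lambda^{-4}$.

Round the remaining entries down to allowed levels. Each SINR, and hence each rate, falls by a factor of at most $1+\delta$. User $k$ now has rate at least $(1-\delta)R_k-\Lambda^{-4}$.

Finally, consider the baseline allocation in which each user $k$ is alone on a fraction $1/K$ of the first tone with power $P_k$. It gives every user at least $K^{-1}\log(1+1/\Lambda)\ge\Lambda^{-3}$. Mixing it in with weight $\delta\ge1/\Lambda$ yields rates of at least $(1-\delta)^2R_k$. Replacing the true rates by $r_k^n$ shows that $(1-\delta)^3R\in\mathcal Q$. Hence $(1-\epsilon)R\in\mathcal Q$. ∎

## APPENDIX B: PROOF OF PROPOSITION 4.2

Describe the allocation by variables $x_S^n$ as in (7). A variable is *fractional* if it lies in $(0,1)$. Once it equals $0$ or $1$, it is frozen. A variable *involves* the users active in its vector. Call $\sum_{n,S}x_S^nr_k^n(S)$ the *credited rate* of user $k$. Initially all users are *live*. We alternate two operations.

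*Retirement.* If a live user $k$ is involved in at most $4t$ fractional variables, set $S_k=0$ and $r_k^n(S)=0$ in those variables, and retire the user. The numbers $r_l^n(S)$ remain lower bounds for the other users' rates. Each deleted term satisfies
$$x_S^n\,r_k^n(S)\le x_S^n\log\Big(1+\frac{S_k}{\sigma_k^n}\Big)\le\log\Big(1+\frac{x_S^nS_k}{\sigma_k^n}\Big)\le C_k.$$
The credited rate therefore falls by at most $4tC_k$. From then on, the user's power and credited rate depend only on frozen variables.

*Movement.* Suppose that no user can be retired and that $F>0$ variables are fractional. A tone with a fractional variable has at least two, so there are at most $F/2$ such tones. Each fractional variable involves at most $t$ users, and each live user is involved in more than $4t$ of them. Hence fewer than $F/4$ users are live.

Preserving each tone's total, and each live user's power and credited rate, thus imposes fewer than $F$ linear equations on the fractional variables. Move to a vertex of the polytope cut out of $[0,1]^F$ by these equations. At least one more variable becomes frozen.

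The process ends with one vector on each tone. All budgets hold, and each user has lost credited rate only once. Each movement is a linear program whose right-hand sides are original totals minus contributions of frozen variables. The running time is therefore polynomial. ∎

## APPENDIX C: PROOF OF PROPOSITION 4.3

For the lower bound, take any finitely supported random vector $p$ that is supported on a fixed largest clique and has $\mathbb E|p|\le T$. On tone $n$, give user $k$ the power $p_{k+n}$. Every user spends $\mathbb E|p|$, and on each tone the crosstalk between active users is $a$. Optimizing over $p$ gives $V\ge K\hat g_{\omega(G)}(T)$.

For the upper bound, we use the separation argument of [11]. Suppose that a vector $p$ has two active users $k,l$ with mutual crosstalk $1/2$. Put $w=p_k+p_l$. With probability $p_k/w$, give the whole power $w$ to $k$ and silence $l$. Otherwise do the reverse. All mean powers are preserved, so by convexity no third user loses rate.

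Let $\nu$ be the noise plus the interference at $k$ from users other than $l$. The old and new rates of $k$ are
$$\int_{\nu+p_l/2}^{\nu+p_l/2+p_k}\frac{dz}z\qquad\text{and}\qquad\frac{p_k}w\int_\nu^{\nu+w}\frac{dz}z.$$
Each is $p_k$ times the mean of $1/z$ over an interval centered at $\nu+w/2$. The second interval is longer and $1/z$ is convex, so $k$ does not lose. The same holds for $l$.

Each such step reduces the number of active users. After finitely many steps, every vector is supported on a shifted clique. The sum-rate is then at most $\sum_n\mathbb E\,g_{\omega(G)}(|p^n|)$, where $\sum_n\mathbb E|p^n|\le KT$. Choosing $n$ uniformly at random shows that this is at most $K\hat g_{\omega(G)}(T)$. ∎

## APPENDIX D: PROOF OF THEOREM 4.2

Consider a tone with unit noise and uniform crosstalk $a\in(0,1/2)$. For a vector $p$ with $|p|=s>0$, put $Y=Y(s)$ and $y_k=Yp_k/s$. By (3), its sum-rate is
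$$\sum_ky_kh(y_k),\qquad\text{where }\sum_ky_k=Y.\tag{10}$$
Dividing the power equally among $m$ users and using (2) gives
$$g_m(s)\ge Yh(Y/m)\ge Y-\frac{Y^2}{2m}.\tag{11}$$
Convexity of $h$ in (10) also gives $g_m\le\psi$.

Now let $a\le1/20$ and $m\ge1/a$. With $\lambda(s)=(1+as)/(4a)$, we claim that
$$g_m(s)\le\lambda(s)-\frac1{72a^2m}\qquad\text{for all }s\ge0.\tag{12}$$
Observe that
$$\lambda(s)-Y(s)=\frac{(1-as)^2}{4a(1+as)},\qquad\lambda(s)-\log(1+s)\ge\frac1{4a}-1.$$
If $as\notin[1/2,2]$, both differences are at least $1/(24a)$. Then (12) follows from $g_m\le\psi$.

If $as\in[1/2,2]$, then $1/(3a)\le Y\le m$. Moreover,
$$h(1)=\log\frac{2-a}{1-a}\le\frac34,\qquad h(Y)=\frac{\log(1+s)}Y\le3a\log\Big(1+\frac2a\Big)\le\frac34.$$
Convexity gives $h(y)\le1-\frac14\min\{y,1\}$ on $[0,Y]$. For at most $m$ active users, (10) and the Cauchy–Schwarz inequality yield
$$\sum_ky_kh(y_k)\le Y-\frac14\sum_k\frac{y_k^2}{1+y_k}\le Y-\frac{Y^2}{4(m+Y)}\le Y-\frac1{72a^2m}.$$
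This proves (12).

Take $T=1/a$, $m=\lfloor1/(72a\epsilon)\rfloor$ and $\eta=1/(72am)$. Then $m\ge1/(144a\epsilon)\ge1/a$ and $\eta\ge\epsilon$. Since $\lambda$ is affine and increasing and $\lambda(T)=Y(T)=1/(2a)$, (12) and (11) give
$$\hat g_m(T)\le\frac{1-2\eta}{2a},\qquad\hat g_{18m}(T)\ge\frac{1-\eta}{2a}.$$
Because $(1-\epsilon)(1-\eta)>1-2\eta$, we obtain
$$\hat g_m(T)<(1-\epsilon)\,\hat g_{18m}(T).\tag{13}$$

For (i), let $G$ be the complete graph on $K=18m$ vertices. Every $m$-sparse allocation in $\Sigma(G,a,T)$ has sum-rate at most $K\hat g_m(T)$. By (13) and Proposition 4.3, this is less than $(1-\epsilon)V$.

For (ii), note that $\Sigma(G,a,T)$ has length $O(K^3)$ for fixed $a$. By (13), a $(1-\epsilon)$-approximation of its value distinguishes $\omega(G)\ge18m$ from $\omega(G)\le m$. An algorithm running in time $O(L^{c_0/(a\epsilon)})$ would do so in time $O(K^{3+432c_0m})$. This contradicts (H3) when $c_0$ and $a_0$ are small enough. ∎

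## APPENDIX E: PROOF OF THEOREM 5.1 (ii) AND (iii)

*Part (ii).* The PTAS is Theorem 4.1. By (9), there is an $s_0$ with $Y(s_0)>\ell_T(s_0)$. For small $\eta>0$, let $s=s_0$ with probability $\eta$, and $s=(T-\eta s_0)/(1-\eta)$ otherwise. Then $\mathbb Es=T$ and
$$\mathbb E\psi(s)\ge\log(1+T)+\eta\big(Y(s_0)-\ell_T(s_0)\big)+O(\eta^2).$$
Hence $\Delta:=\hat\psi(T)-\log(1+T)>0$.

Consider (10) with at most $m$ active users, and put $w=\sum_ky_k^2/Y^2\in[1/m,1]$. Bounding $h$ by its chord on $[0,Y]$ gives
$$\sum_ky_kh(y_k)\le(1-w)Y+w\log(1+s)\le\Big(1-\frac1m\Big)\psi(s)+\frac1m\log(1+s).$$
On the other hand, $g_m(s)\ge\log(1+s)$ and (11) give $g_m\ge\psi-1/(2a^2m)$. Taking expectations and using Jensen's inequality, we obtain
$$\hat\psi(T)-\frac1{2a^2m}\le\hat g_m(T)\le\hat\psi(T)-\frac\Delta m.\tag{14}$$

Every system $\Sigma(G,a,T)$ has $T_n=T$ on all tones. It therefore belongs to $\mathcal S(a,T)$ and has $V_1=K\log(1+T)$. For a sufficiently large complete graph, (14) and Proposition 4.3 give $V>V_1$.

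Fix a rational $\Delta_0\in(0,\Delta]$ and an integer $c\ge\max\{2,1/(a^2\Delta_0)\}$. By (14), the difference $\hat g_{\omega(G)}(T)-\hat g_m(T)$ is at least $\Delta_0/(2m)$ if $\omega(G)\ge cm$. It is nonpositive if $\omega(G)\le m$.

Both terms are at most $T$. Both can be estimated by running an approximation scheme, on the systems built from $G$ and from the complete graph on $m$ vertices. Accuracy $\epsilon=\Delta_0/(10Tm)$ thus separates the two cases.

A running time of $\Phi(1/\epsilon)L^{O(1)}$ would then imply FPT = W[1] by (H2). An FPTAS would allow the test to be run for every $m\le K$ in polynomial time. This would approximate $\omega(G)$ within the factor $c$, implying P = NP by (H1).

*Part (iii).* For $a=0$, we have $\hat g_m(s)=m\log(1+s/m)$. Put $T'=\max\{T,K\}$. The system $\Sigma(G,0,T')$ belongs to $\mathcal S(0,T)$, and Proposition 4.3 gives
$$\omega(G)\log2\le V/K\le\omega(G)\log(1+T').$$
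The claim follows from (H1). ∎

## APPENDIX F: PROOF OF THEOREM 5.2

Fix a discrete maximizer. Call a tone *shared* if at least two users are active on it.

*Step 1: a shared tone has sum-rate at most $1/a$.* Normalize the tone. Fix an active user $k$, and put $\gamma=\gamma_k$ and $\Gamma=\sum_{l\ne k}\gamma_l>0$. For $l\ne k$, we have $p_l=\gamma_l(1+I_l)\ge\gamma_l\alpha_{kl}p_k$. Thus $I_k\ge a^2\Gamma p_k$, and
$$p_k=\gamma(1+I_k)\ge\gamma+zp_k,\qquad\text{where }z=a^2\gamma\Gamma.$$
It follows that $z<1$ and $p_k\ge\gamma/(1-z)$.

Let $\beta=\gamma/(1+\gamma)$. If all other users leave the tone, they lose at most $\Gamma$ in total. User $k$ gains
$$\log\frac{1+p_k}{1+\gamma}\ge\log\Big(1-\beta+\frac\beta{1-z}\Big)\ge-\beta\log(1-z)\ge\beta z.$$
Optimality forces $\beta z\le\Gamma$, which means $a\gamma\le\sqrt{1+\gamma}$.

We deduce that
$$\log(1+\gamma)\le\frac\gamma{1+a\gamma}.\tag{15}$$
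If $v=\sqrt{1+\gamma}\ge4$, the right side is at least $(v^2-1)/(1+v)=v-1\ge2\log v$. If $\gamma\le15$, consider $\gamma/(1+\gamma/4)-\log(1+\gamma)$. This function vanishes at $0$, increases on $[0,8]$ and decreases afterwards. At $15$ it equals $60/19-\log16>0$. Since $a\le1/4$, (15) holds in this case too.

Finally, $\gamma/(1+a\gamma)=p_k/(1+I_k+ap_k)\le\theta_k/a$. Summing (15) over the active users and applying Proposition 2.1 completes Step 1.

*Step 2: there is no shared tone.* Suppose that $b\ge1$ tones are shared. Put $M=\lceil N/K\rceil$, and let $m_k$ count the tones used by $k$ alone. Since $\sum_km_k\le N-b$, we have $\sum_k\max\{M-m_k,0\}\ge b$. We can therefore clear the shared tones and give $b_k$ of them to user $k$, with $\sum_kb_k=b$ and with $m_k+b_k\le M$ whenever $b_k>0$.

Each user with $b_k>0$ multiplies the powers on its old private tones by $m_k/(m_k+b_k)$, and puts $P_k/(m_k+b_k)$ on each new tone. The budgets hold. The loss on the old private tones is at most $m_k\log(1+b_k/m_k)\le b_k$, and it is zero if $m_k=0$.

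Each new tone has rate at least $\log(1+e^{1+1/a})>1+1/a$. By Step 1, the sum-rate changes by more than $b(1+1/a)-b-b/a=0$. This contradicts optimality.

*Step 3: sharpness.* Let $0<T<T^*(a)$. By (9), choose $s_0$ with $Y(s_0)>\ell_T(s_0)$. Take $N=MK$ tones with unit noise, uniform crosstalk $a$ and budgets $P_k=MT$. Every FDMA allocation has sum-rate at most $KM\log(1+T)$.

Instead, let all users share $K$ of the tones with power $s_0/K$ each. Give every user $M-1$ private tones with power $(MT-s_0)/(M-1)$. With $Y=Y(s_0)$, the advantage per user over the FDMA bound is
$$Yh(Y/K)+(M-1)\log\Big(1+T+\frac{T-s_0}{M-1}\Big)-M\log(1+T).$$
As $K,M\to\infty$, this tends to $Y(s_0)-\ell_T(s_0)>0$. Hence no maximizer is FDMA when $K$ and $M$ are large.

Finally, with $u=(1+T^*)^{-1/2}$, the equation $a^*(T^*)=a$ reads
$$\log(1+T^*)=1-u^2+\frac{(1-u)^2}a.$$
As $a\to0$, we have $u\to0$ and $u\le e^{-(1-u)^2/(2a)}$, so $u/a\to0$. Therefore $\log(1+T^*)=1+1/a+o(1)$. ∎
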